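\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{Rem}{Remark}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\eye}{\mathrm{I}}

\title{A short proof of the eigenvalue bounds for block-diagonally preconditioned double saddle-point systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Pearson and Potschka, which confines to four explicit intervals the eigenvalues of a double saddle-point matrix with zero trailing block, preconditioned by its block-diagonal Schur complement preconditioner. The proof consists of expanding one inner product of known sign. This excludes all six components of the complement of the intervals at once, without inverting any matrix that depends on the eigenvalue and without appeal to results for classical saddle-point systems. With one further term, the same expansion gives the two intervals of Bradley and Greif for a positive semi-definite trailing block. A family of $5 \times 5$ examples shows that every point of both inclusion sets is attained.
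\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{EIGENVALUE BOUNDS FOR DOUBLE SADDLE-POINT SYSTEMS}{EIGENVALUE BOUNDS FOR DOUBLE SADDLE-POINT SYSTEMS}

\section{Introduction}\label{sec:Intro}

We consider the eigenvalues of $\mathcal{P}_D^{-1}\mathcal{A}$ for real block matrices
\begin{equation}\label{eqn:AP}
  \mathcal{A} =
  \begin{pmatrix}
    A_1 & B_1^T & 0 \\ B_1 & -A_2 & B_2^T \\ 0 & B_2 & A_3
  \end{pmatrix},
  \qquad
  \mathcal{P}_D =
  \begin{pmatrix}
    A_1 & 0 & 0 \\ 0 & S_1 & 0 \\ 0 & 0 & S_2
  \end{pmatrix},
\end{equation}
with the Schur complements
\begin{equation}\label{eqn:Schur}
  S_1 = A_2 + B_1 A_1^{-1} B_1^T, \qquad S_2 = A_3 + B_2 S_1^{-1} B_2^T.
\end{equation}
Throughout, $A_1$, $S_1$, $S_2$ are symmetric positive definite and $A_2$, $A_3$ are symmetric positive semi-definite. We impose no further conditions on the sizes or ranks of the blocks. Such \emph{double saddle-point systems} occur in PDE-constrained optimization and in coupled flow problems (see, e.g., \cite{MNN17,SoZu19,BrGr26}), and bounds on the spectrum of $\mathcal{P}_D^{-1}\mathcal{A}$ translate into convergence bounds for preconditioned {\scshape minres}.

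For $A_2 = 0$ and $A_3 = 0$, the spectrum lies in a fixed set of six numbers \cite{SoZu19,CJL21}. Pearson and Potschka \cite[Thm.~4.2]{PePo21} showed that if only $A_3$ vanishes, it lies in four intervals. Their proof, which builds on \cite[Thm.~4]{MNN17}, is the only one of this result that we know. It eliminates two block unknowns by inverting a matrix that depends on the eigenvalue, uses the known bounds for $2 \times 2$ block systems to dispose of degenerate cases, and then excludes six intervals one after another by comparing matrix inverses.

For general $A_3$, Bradley and Greif \cite{BrGr23} obtained two intervals, deriving the endpoints by separate energy estimates (see also \cite[Thm.~4.3]{PePo21}). Bergamaschi, Mart\'inez, Pearson, and Potschka \cite{BMPP25} extended the two-interval bound to any number of blocks, through a recursion of Rayleigh quotients and a study of how the zeros of parametric polynomials vary with the parameters.

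We obtain both the four-interval and the two-interval theorem from one inequality. As in \cite{BrGr23}, we work in the middle block, where scaling produces a symmetric matrix $K$ with spectrum in $[0,1]$. Instead of estimating Rayleigh quotients of $K$, we use that $K(K - \eye)$ is negative semi-definite. Products of this kind are a classical device in eigenvalue enclosures \cite{Ka49} and in inequalities of Kantorovich type \cite{DiMe63}. We also split a vector along the kernel of a constraint matrix and its orthogonal complement, as is customary for saddle-point problems \cite{RuWi92}. Our contribution is the observation that these two steps together yield two polynomials whose signs describe the whole inclusion set. None of the cited results is needed in the proofs.

In Section~\ref{sec:Scaling} we reduce to the case $\mathcal{P}_D = \eye$. Section~\ref{sec:Bounds} contains the two theorems and their proofs, and Section~\ref{sec:Sharp} shows that neither inclusion set can be reduced.

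\section{Scaling of the preconditioned system}\label{sec:Scaling}

We use the usual symmetric scaling (cf.~\cite{SoZu19,BrGr23,BMPP25}). The matrix $\mathcal{P}_D^{-1}\mathcal{A}$ is similar to the symmetric matrix $\mathcal{P}_D^{-1/2}\mathcal{A}\,\mathcal{P}_D^{-1/2}$. The latter has the same form as $\mathcal{A}$, with $A_1$, $A_2$, $A_3$, $B_1$, $B_2$ replaced by
\[
  \eye, \quad S_1^{-1/2} A_2 S_1^{-1/2}, \quad S_2^{-1/2} A_3 S_2^{-1/2}, \quad S_1^{-1/2} B_1 A_1^{-1/2}, \quad S_2^{-1/2} B_2 S_1^{-1/2}.
\]
This preserves semi-definiteness, as well as the property $A_3 = 0$, and by \eqref{eqn:Schur} the new Schur complements are identity matrices. Hence we may assume that $\mathcal{P}_D = \eye$, that is,
\begin{equation}\label{eqn:scaled}
  A_1 = \eye, \qquad A_2 = \eye - K \quad \text{with } K := B_1 B_1^T, \qquad A_3 = \eye - B_2 B_2^T.
\end{equation}
Since $K$ and $\eye - K$ are positive semi-definite, the eigenvalues of $K$ lie in $[0,1]$. Therefore $K(K - \eye)$ is negative semi-definite:
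\begin{equation}\label{eqn:sign}
  (Kx)^T (K - \eye) x \le 0 \quad \text{for all } x.
\end{equation}

\section{Eigenvalue bounds for double saddle-point systems}\label{sec:Bounds}

The endpoints of the intervals are the zeros of the monic polynomials
\begin{align*}
  p(\mu) &= (\mu^2 - 1)(\mu^2 - \mu - 1), \\
  q(\mu) &= (\mu - 1)(\mu^2 + \mu - 1)(\mu^3 - \mu^2 - 2\mu + 1).
\end{align*}
For $\mu = z + z^{-1}$ the cubic factor equals $(z^7 + 1)/(z^4 + z^3)$, so its zeros are $2\cos\frac{\pi}{7}$, $2\cos\frac{3\pi}{7}$, $2\cos\frac{5\pi}{7}$. Let $\varphi = \frac{1}{2}(1 + \sqrt{5})$. As $p$ and $q$ have only simple real zeros,
\begin{equation}\label{eqn:sets}
  \begin{aligned}
    \{ p \le 0 \} &= [-1, 1 - \varphi] \cup [1, \varphi], \\
    \{ q \le 0 \} &= \left[-\varphi, 2\cos\tfrac{5\pi}{7}\right] \cup \left[2\cos\tfrac{3\pi}{7}, \varphi - 1\right] \cup \left[1, 2\cos\tfrac{\pi}{7}\right].
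  \end{aligned}
\end{equation}
We begin with the main result, which is \cite[Thm.~4.2]{PePo21}.

\begin{theorem}\label{thm:four}
Let $\mathcal{A}$, $\mathcal{P}_D$ be given by \eqref{eqn:AP}--\eqref{eqn:Schur}, with $A_1$, $S_1$, $S_2$ symmetric positive definite, $A_2$ symmetric positive semi-definite, and $A_3 = 0$. Then every eigenvalue of $\mathcal{P}_D^{-1}\mathcal{A}$ belongs to
\[
  \Sigma_0 := \left[-\varphi, 2\cos\tfrac{5\pi}{7}\right] \cup [-1, 1 - \varphi] \cup \left[2\cos\tfrac{3\pi}{7}, \varphi - 1\right] \cup \left[1, 2\cos\tfrac{\pi}{7}\right],
\]
approximately $[-1.618,-1.247] \cup [-1,-0.618] \cup [0.445,0.618] \cup [1,1.802]$.
\end{theorem}

\begin{proof}
Assume \eqref{eqn:scaled}, and let $(x_1, x_2, x_3)$ be a real eigenvector for the eigenvalue $\mu$. With $w := B_2^T x_3$, the three block rows read
\begin{subequations}
\begin{align}
  B_1^T x_2 &= (\mu - 1) x_1, \label{eqn:row1} \\
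  B_1 x_1 + K x_2 &= (\mu + 1) x_2 - w, \label{eqn:row2} \\
  B_2 (x_2 - w) &= (\mu - 1) x_3. \label{eqn:row3}
\end{align}
\end{subequations}
Set $u := x_2 - \mu w$. Multiplying \eqref{eqn:row2} by $\mu - 1$ and inserting \eqref{eqn:row1} gives the first of the following equations. Subtracting $\mu x_2 = \mu u + \mu^2 w$ from it gives the second:
\begin{equation}\label{eqn:pair}
  \begin{aligned}
    \mu K x_2 &= (\mu^2 - 1)\, u + (\mu - 1)(\mu^2 + \mu - 1)\, w, \\
    \mu (K - \eye) x_2 &= (\mu^2 - \mu - 1)\, u + (\mu^3 - \mu^2 - 2\mu + 1)\, w.
  \end{aligned}
\end{equation}
Since $A_3 = 0$, we have $B_2 w = x_3$. Thus \eqref{eqn:row3} says that $B_2 u = 0$, and so $w^T u = 0$. Taking the inner product of the two equations \eqref{eqn:pair} and using \eqref{eqn:sign}, we find
\begin{equation}\label{eqn:key}
  p(\mu) \norm{u}^2 + q(\mu) \norm{w}^2 \le 0.
\end{equation}
If $\mu \notin \Sigma_0$, then $p(\mu) > 0$ and $q(\mu) > 0$ by \eqref{eqn:sets}. Hence $u = w = 0$ and $x_2 = 0$. As $\mu \ne 1$, equations \eqref{eqn:row1} and \eqref{eqn:row3} give $x_1 = 0$ and $x_3 = 0$, a contradiction.
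\end{proof}

\begin{Rem}
The proof does not divide by $\mu$, so $\mu = 0$ needs no separate treatment. If the third block row and column are absent, the same computation with $w = 0$ shows that $p(\mu) \le 0$. By \eqref{eqn:sets}, this is the classical bound for generalized saddle-point systems (see, e.g., \cite{SiWa94,AxNe06}), which is an ingredient of the proof in \cite{PePo21} and a by-product here.
\end{Rem}

When $A_3 \ne 0$, the vectors $u$ and $w$ need not be orthogonal, but the resulting cross term has the right sign. This gives the bound of \cite{BrGr23}, which is also \cite[Thm.~4.3]{PePo21}.

\begin{theorem}\label{thm:two}
Let $\mathcal{A}$, $\mathcal{P}_D$ be given by \eqref{eqn:AP}--\eqref{eqn:Schur}, with $A_1$, $S_1$, $S_2$ symmetric positive definite and $A_2$, $A_3$ symmetric positive semi-definite. Then every eigenvalue of $\mathcal{P}_D^{-1}\mathcal{A}$ belongs to
\[
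  \Sigma := [-\varphi, 1 - \varphi] \cup \left[2\cos\tfrac{3\pi}{7}, 2\cos\tfrac{\pi}{7}\right],
\]
approximately $[-1.618,-0.618] \cup [0.445,1.802]$.
\end{theorem}

\begin{proof}
The previous proof did not use $A_3 = 0$ up to and including \eqref{eqn:pair}. Now \eqref{eqn:row3} and \eqref{eqn:scaled} give
\[
  B_2 u = (\mu - 1)(x_3 - B_2 w) = (\mu - 1) A_3 x_3, \qquad \text{so} \qquad w^T u = (\mu - 1)\, x_3^T A_3 x_3.
\]
The inner product of the equations \eqref{eqn:pair} therefore yields
\begin{equation}\label{eqn:key2}
  p(\mu) \norm{u}^2 + q(\mu) \norm{w}^2 + (\mu - 1)^2 \bigl( r(\mu) + s(\mu) \bigr)\, x_3^T A_3 x_3 \le 0,
\end{equation}
where
\[
  r(\mu) = (\mu + 1)(\mu^3 - \mu^2 - 2\mu + 1), \qquad s(\mu) = (\mu^2 + \mu - 1)(\mu^2 - \mu - 1).
\]
The set $\Sigma$ contains both sets \eqref{eqn:sets}, as well as $\{ s \le 0 \} = [-\varphi, 1 - \varphi] \cup [\varphi - 1, \varphi]$. If $\mu \notin \Sigma$, then $p$, $q$, $s$ are positive at $\mu$, and so is $r$, because $pq = (\mu - 1)^2 rs$. All three terms in \eqref{eqn:key2} are then nonnegative, which forces $u = w = 0$. As before, $x_2 = 0$, and \eqref{eqn:row1} and \eqref{eqn:row3} give $x_1 = 0$ and $x_3 = 0$, a contradiction.
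\end{proof}

\section{Sharpness of the bounds}\label{sec:Sharp}

The four coefficients in \eqref{eqn:pair} are the characteristic polynomials of extreme cases. Interpolating between these cases shows that the argument loses nothing.

\begin{theorem}\label{thm:sharp}
Every point of $\Sigma_0$ (respectively $\Sigma$) is an eigenvalue of $\mathcal{P}_D^{-1}\mathcal{A}$ for some $5 \times 5$ matrix $\mathcal{A}$ that satisfies the assumptions of Thm.~\ref{thm:four} (respectively Thm.~\ref{thm:two}).
\end{theorem}

\begin{proof}
For $t, \tau \in [0,1]$, take
\[
  A_1 = \eye_2, \quad B_1 = \sqrt{t}\, \eye_2, \quad A_2 = (1 - t) \eye_2, \quad B_2 = \begin{pmatrix} \sqrt{\tau} & 0 \end{pmatrix}, \quad A_3 = 1 - \tau.
\]
Then $\mathcal{P}_D = \eye$, and a symmetric permutation turns $\mathcal{A}$ into the direct sum of
\[
  \begin{pmatrix} 1 & \sqrt{t} \\ \sqrt{t} & t - 1 \end{pmatrix}
  \qquad \text{and} \qquad
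  \begin{pmatrix} 1 & \sqrt{t} & 0 \\ \sqrt{t} & t - 1 & \sqrt{\tau} \\ 0 & \sqrt{\tau} & 1 - \tau \end{pmatrix}.
\]
For $\tau = 1$ we have $A_3 = 0$, and the two characteristic polynomials are
\begin{gather*}
  (1 - t)(\mu^2 - 1) + t (\mu^2 - \mu - 1), \\
  (1 - t)(\mu - 1)(\mu^2 + \mu - 1) + t (\mu^3 - \mu^2 - 2\mu + 1).
\end{gather*}
Two real numbers have a vanishing convex combination exactly when their product is nonpositive. Hence every $\mu$ with $p(\mu) \le 0$ or $q(\mu) \le 0$, that is, every $\mu \in \Sigma_0$, is an eigenvalue for some $t \in [0,1]$.

For $t = 0$, the characteristic polynomial of the $3 \times 3$ block has the factor
\[
  (1 - \tau)(\mu^2 - 1) + \tau (\mu^2 + \mu - 1).
\]
In the same way, every $\mu \in [-\varphi, -1] \cup [\varphi - 1, 1]$ is an eigenvalue for some $\tau \in [0,1]$. These two intervals cover $\Sigma \setminus \Sigma_0$.
\end{proof}

\section{Conclusion}

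We have reduced the four-interval theorem of Pearson and Potschka to the single inequality \eqref{eqn:key}, which comes from pairing $Kx_2$ with $(K - \eye)x_2$ for the middle component $x_2$ of an eigenvector. The same pairing covers the classical $2 \times 2$ block case and a positive semi-definite trailing block, and the inclusion sets it produces for double saddle-point systems are exact.

\end{document}
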